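# The worst-case gap of sparse SDP-relaxations without the running intersection property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider polynomial programs on subsets of $[-1,1]^n$ whose data are supported on blocks $I_1,\dots,I_p$ of variables. Lasserre proved that the sparse SDP-relaxations converge to the global minimum when the blocks have the running intersection property. We compute, for every family of blocks, how far below the minimum their limit can lie. Let the objective be $\sum_k f_k$, where $f_k$ varies by at most $w_k$ on the box, and put no bound on the degrees.

(a) With box constraints only, the largest possible gap is exactly the least total weight of terms that must be discarded so that the remaining blocks are covered by a family of subsets of blocks with the running intersection property. A similar formula holds when prescribed blocks carry further constraints.

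(b) This gap is attained. It is not reduced by adding the dense moment constraints of any order fixed in advance.

(c) With box constraints only and blocks of at most two variables, it is not reduced by merging the $p$ moment matrices into a single one.

Our extremal polynomials have very high degree in general. We also obtain a sparse Positivstellensatz for arbitrary blocks, with the optimal positivity margin.

## 1. Introduction

This paper concerns the problem

$$\mathbf P:\quad \min\{f(x)\mid x\in\mathbf K\},\qquad \mathbf K:=\{x\in[-1,1]^n\mid g_j(x)\ge0,\ j=1,\dots,m\},\tag{1.1}$$

with sparse polynomial data. That is, nonempty sets $I_1,\dots,I_p$, called *blocks*, cover $\{1,\dots,n\}$. We have $f=f_1+\dots+f_p$, where $f_k$ involves only the variables of $I_k$, and each $g_j$ involves only the variables of one block.

The sparse relaxations $\mathbf Q_r$ of Waki et al. [25] and Lasserre [17] use one moment matrix per block. By [17, Theorem 3.6], their values converge to $\min\mathbf P$ if the blocks can be ordered so that, for $k=1,\dots,p-1$,

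$$I_{k+1}\cap(I_1\cup\dots\cup I_k)\subseteq I_s\quad\text{for some }s\le k.\tag{1.2}$$

This is the *running intersection property*. When it fails, [17] suggests enlarging the blocks. That can be expensive: on a square grid, the block size rises from $2$ to about $\sqrt n$. Since $\mathbf Q_r$ is defined whether or not (1.2) holds, it is natural to ask what guarantee survives without it.

One guarantee follows easily from [17]. Discard terms $f_k$ until (1.2) can be arranged for the others, and charge each discarded term its whole range. This ignores everything the relaxation knows about the discarded terms, so one might expect it to be crude. We show that it cannot be improved, for any sparsity pattern.

**Contribution.** Fix the blocks, bounds $w_k$ on the oscillation of the $f_k$, and the set of blocks that may carry constraints $g_j$. The degrees are unrestricted. From these data we define a combinatorial number $\gamma$ and prove the following.

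(a) The largest possible value of $\min\mathbf P-\lim_r(\inf\mathbf Q_r)$ is exactly $\gamma$. In particular, if no ordering satisfies (1.2), the relaxations can lose the whole range of a term.

(b) The gap $\gamma$ persists if all moments up to a degree fixed in advance are required to come from a measure on $\mathbf K$.

(c) For box constraints and a class of patterns that includes all graphs and long periodic chains, gaps arbitrarily close to $\gamma$ persist if the moment matrices are merged into one.

The main step is the construction of consistent finite probability measures on the blocks with the following property: at *every* point, the blocks whose support contains that point can be completed to a family satisfying (1.2).

**Link with related literature.** Under (1.2), a short proof of the sparse Positivstellensatz is given in [12], and convergence rates in [16]. Without (1.2), Nie et al. [19, Example 3.4] give a problem with three blocks and a positive gap at every order. Fantuzzi and Fuentes [6] discuss the need for (1.2) in minimizer extraction. Balada Gaggioli [3, Appendix A] observes that one dense moment matrix of order one does not compensate for a relaxed coupling constraint. We know of no earlier formula for the worst-case gap of a general pattern.

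The qualitative background is Vorob'ev's theorem [24]: all consistent families of measures on the blocks have a common extension if and only if (1.2) holds in some order. We use the obstruction in the form given by Atserias and Kolaitis [1].

The completions in our formula are the *tree projections* of database theory. They govern local consistency of relations [8, 11], which is weaker than consistency of measures. For the Sherali–Adams hierarchy, exactness on a given structure is characterized through treewidth in [5], and upper bounds by deleting terms go back to Baker [2]; see also [22].

Our iterative construction is modelled on those of Hodkinson and Otto [14] and of Hubička, Konečný and Nešetřil [15], which are related to the Herwig–Lascar theorem [13]. The proof of (c) combines two known ideas. The first is that degree-one sums of squares on a finite set are exact only for two-level polytopes [10], and marginal polytopes need not be two-level [23]. The second is amplification by repetition, familiar from the study of games [21].

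Section 2 fixes notation, Section 3 states the results, and Section 4 proves them. The constructions on finite sets are in the appendix.

## 2. Notation and definitions

Write $[p]:=\{1,\dots,p\}$, and let $\mathbb R[X(I)]$ be the ring of polynomials in the variables $X_i$, $i\in I$. For $w\in\mathbb R_+^p$ and $S\subseteq[p]$, put $w(S):=\sum_{k\in S}w_k$. Probability measures defined on various sets of coordinates are *consistent* if any two have the same marginal on their common coordinates.

### 2.1. The relaxations

Each $g_j$ is assigned to a block containing its variables, and $J_k$ is the set of indices assigned to $I_k$. Let

$$G_k:=\{1\}\cup\{1-X_i^2\mid i\in I_k\}\cup\{g_j\mid j\in J_k\}.$$

Let $\mathbf K_k\subseteq[-1,1]^{I_k}$ be the set where all members of $G_k$ are nonnegative. Let $M_k$ be the cone of finite sums of polynomials $gu^2$ with $g\in G_k$ and $u\in\mathbb R[X(I_k)]$.

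For a sequence $y=(y_\alpha)$, let $L_y$ be the linear functional with $L_y(X^\alpha)=y_\alpha$. For $2r$ at least the degree of the data, the relaxation of order $r$ is

$$\mathbf Q_r:\quad \inf\{L_y(f)\mid y_0=1,\ \ L_y(gu^2)\ge0\ \text{ for all } k,\ g\in G_k,\ u\in\mathbb R[X(I_k)],\ \deg(gu^2)\le2r\}.$$

This is the semidefinite program (3.5) of [17]. The ball constraints used there follow by summing the constraints $1-X_i^2\ge0$. The values $\rho_r:=\inf\mathbf Q_r$ are nondecreasing, and $\rho_\infty$ denotes their limit.

### 2.2. Completable families

**Definition 2.1.** A set $S\subseteq[p]$ is *completable* if there are sets $U_1,\dots,U_s$ satisfying (1.2) such that

- each $U_l$ is contained in some block $I_k$, $k\in[p]$;
- each block $I_k$ with $k\in S$ is contained in some $U_l$.

Given $C\subseteq[p]$, the set $S$ is *admissible* if it is completable and contains every $k\in C$ for which $I_k$ meets a block of $S$. Put

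$$\gamma=\gamma(w,C):=\min\{w([p]\setminus S)\mid S\text{ admissible}\}.\tag{2.1}$$

The empty set is admissible, and subsets of completable sets are completable. For $C=\emptyset$ the two notions coincide.

The full set $[p]$ is completable if and only if some ordering of the blocks satisfies (1.2). Indeed, the $U_l$ and the blocks then have the same maximal members, and the existence of such an ordering depends only on these [4].

## 3. Main result

The blocks, the weights $w\in\mathbb R^p_+$ and the set $C\subseteq[p]$ are fixed and arbitrary.

**Assumption 3.1.** *The set $\mathbf K$ is nonempty, $J_k=\emptyset$ for $k\notin C$, and $\max f_k-\min f_k\le w_k$ on $[-1,1]^{I_k}$ for every $k$.*

### 3.1. The worst-case gap

**Theorem 3.2.**

(a) *Every problem satisfying Assumption 3.1 has $\min\mathbf P-\rho_\infty\le\gamma$.*

(b) *For every $t\in\mathbb N$ there is a problem satisfying Assumption 3.1 with $0\le f_k\le w_k$ on the box,*
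$$\min\mathbf P=\gamma\qquad\text{and}\qquad\rho_\infty=0.$$
*Moreover, one sequence $y$ with $L_y(f)=0$ is feasible for all $\mathbf Q_r$, and its entries of degree at most $t$ are moments of a probability measure on $\mathbf K$.*

For a proof see §4.2. By the last assertion, no valid constraint on the moments of degree at most $t$, sparse or dense, reduces the gap of this problem. The next statement is immediate from (2.1).

**Corollary 3.3.** *Suppose that no ordering of the blocks satisfies (1.2).*

(a) *If $C=\emptyset$, the worst-case gap is at least $\min_kw_k$.*

(b) *If $C=[p]$ and the blocks form a connected hypergraph, the worst-case gap is $w([p])$, which is the trivial bound.*

There is also a multiplicative form. Let $\alpha^*$ be the least value of $\sum_S\lambda_S$ over nonnegative weights $\lambda_S$ on the completable sets such that $\sum_{S\ni k}\lambda_S\ge1$ for every $k$.

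**Corollary 3.4.** *Let $\mathbf K=[-1,1]^n$, and let every $f_k$ be nonnegative on the box. Let $\bar\rho_\infty$ be the limit of the sparse upper bounds on $\max_{\mathbf K}f$. Then $\bar\rho_\infty\le\alpha^*\max_{\mathbf K}f$, with equality for some nonzero $f$.*

For a proof see §4.3.

### 3.2. Merging the moment matrices

Let $\mathbf Q_r^+$ be $\mathbf Q_r$ with the additional constraint

$$L_y(u^2)\ge0\qquad\text{for all }u\in\mathbb R[X(I_1)]+\dots+\mathbb R[X(I_p)]\text{ with }\deg u\le r.$$

This is a single LMI containing all the moment matrices of $\mathbf Q_r$ as principal submatrices. It involves new moments, supported on unions of two blocks.

For $S\subseteq[p]$, let $\mathcal G_S$ be the graph joining two variables when they lie in a common block of $S$. A *witness* for $S$ consists of three disjoint sets $W_1,W_2,W_3$ of variables such that:

- each $W_j$ is connected in $\mathcal G_S$;
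- any two of them are joined by an edge of $\mathcal G_S$;
- no block $I_k$, $k\in[p]$, meets all three.

A set with a witness is not completable. Otherwise the $U_l$ meeting $W_1$, $W_2$ and $W_3$ would form three pairwise intersecting subtrees of a junction tree, and some $U_l$ would meet all three sets.

**Assumption 3.5.** *Every set $S$ that is not completable has a witness.*

This holds whenever the blocks have at most two variables. In that case $S$ is completable unless $\mathcal G_S$ contains a cycle, and three arcs of the cycle form a witness.

**Theorem 3.6.** *Let $C=\emptyset$ and let Assumption 3.5 hold. For every $\delta>0$ there is a problem satisfying Assumption 3.1 with $\min\mathbf P-\inf\mathbf Q_r^+\ge\gamma-\delta$ for all $r$. Hence the supremum of the limiting gap of $\mathbf Q_r^+$ is also $\gamma$.*

For a proof see §4.4.

### 3.3. Degrees and computational complexity

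The proof of Theorem 3.2(b) is constructive, but the resulting bound on the degree is a tower of exponentials. For a fixed degree, we claim $\gamma$ only as an upper bound. For graphs, much smaller degrees suffice.

**Proposition 3.7.** *Let the blocks be the $p$ edges of a connected simple graph on $n$ vertices, let $C=\emptyset$, and put $\beta:=p-n+1$.*

(a) *The gap $\gamma$ is attained by an objective of degree less than $2^{\beta+2}$.*

(b) *If all $w_k=1$, then $\gamma=\beta$. For every integer $q\ge2$, some objective of degree at most $4q-2$ has gap at least $\beta-1-p/\log_2q$.*

For a proof see §4.5. In general $\gamma$ is hard to compute. For $C=\emptyset$ and $w\in\{0,1\}^p$, deciding whether $\gamma=0$ is the tree projection problem, which is NP-complete [9].

### 3.4. A sparse representation result

**Corollary 3.8.** *Under Assumption 3.1, if $f>\gamma$ on $\mathbf K$, then*

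$$f\in M_1+\dots+M_p.\tag{3.1}$$

*For every $\gamma'<\gamma$, there is a problem satisfying Assumption 3.1 with $\min\mathbf P=\gamma'$ for which (3.1) fails.*

*Proof.* If $f>\gamma$ on $\mathbf K$, then $\rho_\infty>0$ by Theorem 3.2(a), and Lemma 4.2 below gives (3.1). For the second claim, subtract $\gamma-\gamma'$ from $f_1$ in Theorem 3.2(b). Then $\rho_\infty<0$, whereas (3.1) would imply $\rho_\infty\ge0$. $\square$

Under (1.2) we have $\gamma=0$, and (3.1) is the sparse Positivstellensatz of [17, 12].

### 3.5. Examples

In these examples $C=\emptyset$.

**Example 3.9. Graphs.** If the blocks are the edges of a graph, the completable sets are the forests. So $\gamma$ is the weight outside a maximum-weight spanning forest. For the $N\times N$ grid with unit weights, $\gamma=(N-1)^2$, about half the total weight.

By Nash-Williams' theorem [18], $\alpha^*$ is the maximum of $|E(H)|/(|V(H)|-1)$ over subgraphs $H$ with at least one edge. Theorem 3.6 applies, even after adding all other pairs of variables as blocks of weight zero.

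**Example 3.10. Periodic chains.** Let $I_k=\{k,\dots,k+\kappa-1\}$ modulo $n$, with $\kappa\ge2$ and $n\ge3\kappa$. This closes the banded patterns of [17, §3.5] into a ring.

If some pair $\{i,i+1\}$ lies in no block of $S$, then $S$ is part of an ordinary chain and is completable. Otherwise three arcs of at least $\kappa$ variables form a witness. So Assumption 3.5 holds, and $\gamma$ is the minimum over $i$ of the total weight of the blocks containing $\{i,i+1\}$. With unit weights, $\gamma=\kappa-1$ for every such $n$.

**Example 3.11. Enlarged blocks.** Take the weighted edges of a graph, and add all sets of $\kappa\ge2$ variables as blocks of weight zero. Then $\gamma$ is the least weight of a set of edges whose deletion leaves treewidth at most $\kappa-1$. This is the exact trade-off between block size and worst-case accuracy.

## 4. Proofs

We use two published results.

**Theorem 4.1.**

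(a) (Putinar [20].) *A linear functional on $\mathbb R[X(I_k)]$ that maps $1$ to $1$ and is nonnegative on $M_k$ is integration against a probability measure on $\mathbf K_k$.*

(b) (Lasserre [17, Lemma 6.4].) *If $U_1,\dots,U_s$ satisfy (1.2), then consistent probability measures on the boxes $[-1,1]^{U_l}$ are the marginals of one probability measure.*

The next lemma isolates the part of the convergence argument of [17] that does not need (1.2).

**Lemma 4.2.** *Let $\mathbf K\neq\emptyset$. Then $\rho_\infty$ is the infimum of $\sum_k\int f_k\,d\nu_k$ over consistent probability measures $\nu_k$ on $\mathbf K_k$. Moreover, $f-\lambda\in M:=M_1+\dots+M_p$ for every $\lambda<\rho_\infty$.*

*Proof.* Let $\rho$ be this infimum. The moments of a consistent family are feasible for every $\mathbf Q_r$, so $\rho_r\le\rho$.

Each $M_k$ contains $|I_k|-\sum_{i\in I_k}X_i^2$ and is therefore Archimedean. Hence $1$ is an algebraic interior point of the cone $M$ in the space $\sum_k\mathbb R[X(I_k)]$.

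Suppose that $f-\lambda\notin M$. By separation, there is a linear functional $L$ with $L(1)=1$, $L\ge0$ on $M$, and $L(f)\le\lambda$. Theorem 4.1(a) represents $L$ on each block by a measure $\nu_k$. These measures are consistent, because compactly supported measures are determined by their moments. Thus $\rho\le\lambda$.

So $\lambda<\rho$ implies $f-\lambda\in M$, and then $\rho_r\ge\lambda$ for all large $r$. $\square$

### 4.1. From finite alphabets to polynomials

Fix integers $q\ge1$ and $t\ge0$. Let $T_q$ be the Chebyshev polynomial, with zeros $\xi_s=\cos\theta_s$, where $\theta_s=(2s-1)\pi/(2q)$ and $s\in[q]$. The Hermite–Fejér polynomials [7]

$$\varphi_s(X):=(1-\xi_sX)\left(\frac{T_q(X)}{q\,(X-\xi_s)}\right)^2$$

have degree at most $2q-1$, are nonnegative on $[-1,1]$, and sum to $1$. They satisfy $\varphi_s(\xi_{s'})=\delta_{ss'}$.

Put $\psi_s:=\varphi_s\circ T_{t+1}$. Let $\sigma_s$ be the uniform measure on the points $\cos\big((\theta_s+2\pi j)/(t+1)\big)$, $j=0,\dots,t$. Then $\psi_{s'}=\delta_{ss'}$ on the support of $\sigma_s$. Also $\int T_l\,d\sigma_s=0$ for $1\le l\le t$, so that

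$$\text{the moments of }\sigma_s\text{ of degree at most }t\text{ do not depend on }s.\tag{4.1}$$

For $R\subseteq[q]^{I_k}$ define

$$h_R:=\sum_{u\in R}\ \prod_{i\in I_k}\psi_{u_i}(X_i).$$

Given $x\in[-1,1]^n$, let $\mathbf a\in[q]^n$ be random, with independent coordinates and $\Pr(\mathbf a_i=s)=\psi_s(x_i)$. Then $h_R(x)=\Pr(\mathbf a_{I_k}\in R)$.

For sets $R_k\subseteq[q]^{I_k}$, put

$$f_k:=w_k(1-h_{R_k}),\qquad S(a):=\{k\mid a_{I_k}\in R_k\}.\tag{4.2}$$

Then $0\le f_k\le w_k$ on the box, and

$$f(x)=\mathbb E\ w\big([p]\setminus S(\mathbf a)\big).\tag{4.3}$$

### 4.2. Proof of Theorem 3.2

(a) Let the $\nu_k$ be consistent probability measures on the $\mathbf K_k$. Let $S$ be admissible, with sets $U_l$ as in Definition 2.1, and fix $x^0\in\mathbf K$.

Each $U_l$ lies in a block, so the $\nu_k$ induce consistent measures on the $U_l$. Theorem 4.1(b) gives a common extension. Keep its marginal on $\bigcup_{k\in S}I_k$, and fix the other coordinates at those of $x^0$. The resulting measure $\mu$ has marginal $\nu_k$ for every $k\in S$.

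A block of $C$ either belongs to $S$ or is disjoint from all blocks of $S$. Hence $\mu$ is supported on $\mathbf K$, and

$$\min\mathbf P\le\int f\,d\mu\le\sum_k\int f_k\,d\nu_k+w([p]\setminus S).$$

Lemma 4.2 completes the proof.

(b) Take the alphabets $A_i$ and the consistent measures $\nu_k$ of Proposition 6.3. Choose $q$ so large that each $A_i$ can be identified with a subset of $[q-1]$. Let $R_k$ be the support of $\nu_k$, and define $f_k$ by (4.2).

The set $S(a)$ is completable for every $a\in[q]^n$. This is because replacing the letters $a_i\notin A_i$ by letters of $A_i$ can only enlarge $S(a)$.

For $k\in C$, impose the constraint

$$h_{R_k\cup\{(q,\dots,q)\}}-1\ge0.$$

The measure $\mu_0:=\sigma_q^{\otimes n}$ is supported on $\mathbf K$. So $\mathbf K\ne\emptyset$, and Assumption 3.1 holds.

Let $x\in\mathbf K$. Almost surely, each $k\in C$ has either $\mathbf a_{I_k}\in R_k$ or $\mathbf a_{I_k}=(q,\dots,q)$. If $I_k$ meets a block of $S(\mathbf a)$, the second case is impossible, since the letter $q$ occurs in no $R_l$. Thus $S(\mathbf a)$ is almost surely admissible, and (4.3) gives $f(x)\ge\gamma$.

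On the other hand, the measures

$$\tilde\nu_k:=\sum_{u\in R_k}\nu_k(u)\bigotimes_{i\in I_k}\sigma_{u_i}$$

are consistent, and $\tilde\nu_k$ is supported on $\mathbf K_k\cap\{f_k=0\}$. Their moments $y$ are feasible for all $\mathbf Q_r$ and satisfy $L_y(f)=0$. Since $f_k\ge0$ on the box, Lemma 4.2 gives $\rho_\infty=0$. Part (a) then gives $\min\mathbf P=\gamma$.

Finally, by (4.1), the entries of $y$ of degree at most $t$ are moments of $\mu_0$. $\square$

### 4.3. Proof of Corollary 3.4

Let the $\nu_k$ be consistent and let $S$ be completable. The measure $\mu$ of §4.2 gives $\max f\ge\sum_{k\in S}\int f_k\,d\nu_k$. Multiply by optimal weights $\lambda_S$, sum over $S$, and apply Lemma 4.2 to $-f$. This yields $\bar\rho_\infty\le\alpha^*\max f$.

By linear programming duality, there is $w\ge0$ with $w([p])=\alpha^*$ and $\max_Sw(S)=1$ over completable $S$. Then $\gamma=\alpha^*-1$. With the $f_k$ of Theorem 3.2(b), the polynomial $\sum_k(w_k-f_k)$ has maximum $1$ and limiting upper bound $\alpha^*$. $\square$

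### 4.4. Proof of Theorem 3.6

On a product $A=\prod_iA_i$ of finite sets, let $\mathcal V(A)$ be the span of the functions that depend on the coordinates of a single block. Call a signed measure $D$ on $A$ a *pseudo-measure* if $D(1)=1$ and $D(u^2)\ge0$ for all $u\in\mathcal V(A)$. Taking indicator functions for $u$ shows that its marginals on the blocks are probability measures.

If $D$ and $D'$ are pseudo-measures on $\prod A_i$ and $\prod A_i'$, then $D\otimes D'$ is one on $\prod(A_i\times A_i')$. Indeed, the space $\mathcal V$ of this product lies in $\mathcal V(A)\otimes\mathcal V(A')$, and a tensor product of positive semidefinite forms is positive semidefinite.

*Step 1: one set $S$.* Take $B_j$, $D_\triangle$ and $F=F_{12}+F_{23}+F_{13}$ from Lemma 6.4, and put $\eta:=-D_\triangle(F)>0$. Let $S$ be a set that is not completable, with witness $W_1,W_2,W_3$.

Give the variables of $W_j$ the alphabet $B_j$, and give all other variables a single letter. Let $D^S$ be the image of $D_\triangle$ under the map that copies the $j$-th coordinate to every variable of $W_j$. No block meets all three $W_j$, so $D^S$ is a pseudo-measure.

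For each $j<l$, choose an edge of $\mathcal G_S$ joining $W_j$ to $W_l$ and evaluate $F_{jl}$ at its ends. Add these three terms. Then add a large constant for each edge of $\mathcal G_S$ inside some $W_j$ whose ends carry different letters. Since the $W_j$ are connected, this gives a function

$$F^S=\sum_{k\in S}F_k^S\ge0,\qquad D^S(F^S)=-\eta,$$

where $F_k^S$ depends only on the coordinates in $I_k$.

*Step 2: repetition.* Let $D$ be the tensor product of $N$ copies of $D^S$, for every $S$ that is not completable. Let $R_k$ consist of the tuples on $I_k$ such that, for every such $S$ containing $k$, the average of $F_k^S$ over the $N$ copies is at most $D^S(F_k^S)+\eta/(2p)$.

The marginal of $D$ on $I_k$ is a product of probability measures. By the law of large numbers, $D(a_{I_k}\in R_k)\to1$ as $N\to\infty$.

Suppose that $S=S(a)$ is not completable for some $a$. Summing over $k\in S$, the average of $F^S$ over the copies would be at most $-\eta/2$, which contradicts $F^S\ge0$. So every $S(a)$ is completable.

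*Step 3: polynomials.* Embed the alphabets in $[q]$ and use (4.2) with $t=0$. As in §4.2, every $S(a)$ remains completable, so (4.3) gives $\min\mathbf P\ge\gamma$.

Place each letter $s$ at $\xi_s$, and let $y$ be the moments of the resulting signed measure $D$. Its block marginals are probability measures on the box, and $L_y(u^2)\ge0$ for every sum $u$ of block polynomials. So $y$ is feasible for every $\mathbf Q_r^+$. For large $N$,

$$L_y(f)=\sum_kw_k\big(1-D(a_{I_k}\in R_k)\big)\le\delta.$$

The last assertion of the theorem follows from $\inf\mathbf Q_r^+\ge\rho_r$ and Theorem 3.2(a). $\square$

### 4.5. Proof of Proposition 3.7

We use the familiar device of labelling edges by a group. Let $H$ be an abelian group of order $q$. Orient each edge $k=(i,j)$, choose $c_k\in H$, and let $R_k:=\{a_i-a_j=c_k\}$.

The uniform measures on the $R_k$ have uniform one-dimensional marginals, so they are consistent. Hence (4.2) with $t=0$ gives an objective of degree at most $4q-2$ with $\rho_\infty=0$ and $\min\mathbf P\ge\min_aw([p]\setminus S(a))$.

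(a) Take $H=\mathbb Z_2^\beta$. Put $c_k=0$ on a spanning tree, and assign distinct basis vectors to the other edges. The labels on any cycle have nonzero sum, so every $S(a)$ is a forest.

(b) The equality $\gamma=\beta$ follows from Example 3.9. Choose the $c_k$ independently and uniformly in $\mathbb Z_q$. The probability that some $a$ has $|S(a)|\ge l$ is at most $q^n2^pq^{-l}$. This is less than $1$ for $l>n+p/\log_2q$. So some choice gives $\min\mathbf P\ge p-n-p/\log_2q$. $\square$

## 5. Conclusion

Without the running intersection property, the convergence theorem and the Positivstellensatz of [17] remain true up to the error $\gamma$. When the degree is unrestricted, no smaller error is valid, for any pattern.

We leave two questions open. The first is the least degree at which $\gamma$ is attained or approached for general patterns. The second is whether Theorem 3.6 holds without Assumption 3.5.

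## 6. Appendix

A *complex* is a nonempty family $\Gamma$ of subsets of $[n]$, called faces, that is closed under taking subsets. It is *acyclic* if its maximal faces satisfy (1.2) in some order.

A *system* $\nu$ on $\Gamma$ consists of nonempty finite alphabets $A_1,\dots,A_n$ and consistent probability measures $\nu_U$ on $\prod_{i\in U}A_i$, for $U\in\Gamma$. For $a\in\prod_iA_i$, put

$$\Gamma_\nu(a):=\{U\in\Gamma\mid\nu_U(a_U)>0\}.$$

By consistency, this is a subcomplex of $\Gamma$.

### 6.1. The classical obstruction

**Lemma 6.1** ([24, 1]). *If $\Gamma$ is not acyclic, there is a system $\tau$ on $\Gamma$ with $\Gamma_\tau(b)\ne\Gamma$ for every $b$.*

*Proof.* Consider the graph formed by the vertices and edges of $\Gamma$. If it is chordal and all its cliques are faces, then $\Gamma$ is acyclic [4]. So there is a set $W$ that is either a chordless cycle of length at least $4$, or a minimal clique that is not a face. In the second case $|W|\ge3$.

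Let $\mathcal F$ be the family of maximal sets among the faces contained in $W$. Every element of $W$ lies in exactly $d$ members of $\mathcal F$. Here $d=2$ in the first case, and $d=|W|-1\ge2$ in the second.

Give the variables of $W$ the alphabet $\mathbb Z_d$, and give the others one letter. Put $c_F=1$ for one $F\in\mathcal F$ and $c_F=0$ for the rest. Let $\tau_F$ be uniform on the solutions of $\sum_{i\in F}b_i=c_F$. Its marginals on proper subsets of $F$ are uniform, so these measures are consistent. For $U\in\Gamma$, let $\tau_U$ be given by the marginal on $U\cap W$.

If $\Gamma_\tau(b)=\Gamma$, then $b$ solves all the equations. Their sum reads $0=1$ in $\mathbb Z_d$, a contradiction. $\square$

### 6.2. Measures whose supports meet only along completable families

Let $\Delta$ be the complex of all subsets of blocks. Lemma 6.1 forces every point to miss one face. The next lemma forces it to miss another whenever the remaining faces do not form an acyclic complex.

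**Lemma 6.2.** *For every system $\nu$ on $\Delta$, there are a system $\nu'$ on $\Delta$ and maps $\pi_i:A_i'\to A_i$ with the following property. For every $a'$, and $a:=(\pi_i(a_i'))_i$,*

$$\Delta_{\nu'}(a')\subseteq\Delta_\nu(a),$$

*and the inclusion is strict if $\Delta_\nu(a)$ is not acyclic.*

*Proof.* Let $E$ be the set of points $e\in\prod_iA_i$ for which $\Delta_\nu(e)$ is not acyclic. For $e\in E$, let $\tau^e$ be the system on $\Delta_\nu(e)$ given by Lemma 6.1, with alphabets $B_i^e$.

A letter of $A_i'$ consists of a letter $a_i\in A_i$, together with one letter $b_i^e\in B_i^e$ for each $e\in E$ with $e_i=a_i$. The map $\pi_i$ returns $a_i$.

For $U\in\Delta$, define $\nu_U'$ by the following sampling rule. First draw $u$ from $\nu_U$. For $e\in E$, let

$$U(e,u):=\{i\in U\mid u_i=e_i\}.$$

On this set $e$ agrees with $u$, and $\nu_U(u)>0$. Hence $U(e,u)\in\Delta_\nu(e)$. We may therefore draw $(b_i^e)_{i\in U(e,u)}$ from $\tau^e_{U(e,u)}$, and we do so independently for the different $e$.

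Let $V\subseteq U$. Given $u$, the letters $b_i^e$ with $i\in V$ have law $\tau^e_{V\cap U(e,u)}$. The set $V\cap U(e,u)=V(e,u_V)$ depends only on $u_V$. So the marginal of $\nu_U'$ on $V$ is $\nu_V'$, and $\nu'$ is a system.

The inclusion holds because $\nu_U'$ projects to $\nu_U$. Now suppose that $a\in E$. Then every coordinate of $a'$ carries a letter $b_i^a$. If $U\in\Delta_{\nu'}(a')$, then $U(a,a_U)=U$, and therefore $\tau^a_U(b_U^a)>0$. By Lemma 6.1, this fails for some $U\in\Delta_\nu(a)$. $\square$

**Proposition 6.3.** *There are finite alphabets $A_i$ and consistent probability measures $\nu_k$ on $\prod_{i\in I_k}A_i$ such that $\{k\mid\nu_k(a_{I_k})>0\}$ is completable for every $a\in\prod_iA_i$.*

*Proof.* Start from the system with one letter per variable, and apply Lemma 6.2 exactly $N:=|\Delta|$ times. Let the $\nu_k$ be the measures of the last system on the blocks.

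A point $a$ of the last system and its successive projections give complexes

$$\Delta=\Gamma_0\supseteq\Gamma_1\supseteq\dots\supseteq\Gamma_N.$$

All of them contain $\emptyset$, so not all $N$ inclusions are strict. By Lemma 6.2, some $\Gamma_s$ is therefore acyclic.

The maximal faces of $\Gamma_s$ satisfy (1.2) in some order, and each lies in a block. Every $I_k$ with $\nu_k(a_{I_k})>0$ belongs to $\Gamma_N\subseteq\Gamma_s$, and so lies in one of these faces. $\square$

### 6.3. A signed measure on three coordinates

**Lemma 6.4.** *There are finite sets $B_1,B_2,B_3$ and a signed measure $D_\triangle$ of total mass $1$ on their product with the following properties. Let $\mathcal W$ be the span of the functions of two coordinates. Then $D_\triangle(u^2)\ge0$ for all $u\in\mathcal W$, and $D_\triangle(F)<0$ for some nonnegative $F\in\mathcal W$.*

*Proof.* Triangulate the real projective plane so that a projective line is a cycle of edges, and attach a cone over this cycle. Let $B_1$, $B_2$ and $B_3$ be the sets of vertices, edges and triangles of the resulting complex. The triangles of its barycentric subdivision form the set

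$$Z:=\{(b_1,b_2,b_3)\mid b_1\in b_2\subset b_3\}.$$

Orient each of them by this order. A function $\omega:Z\to\mathbb R$ is a $2$-cycle exactly when its three pairwise marginals vanish, that is, when it annihilates $\mathcal W$.

The space consists of two discs attached to a circle, with degrees $2$ and $1$. Its real $2$-cycles therefore form a line, spanned by some $\omega$ with $|\omega|=1$ on the projective plane and $|\omega|=2$ on the cone. Both signs occur in each part, because adjacent small triangles inside an original triangle have opposite values. Choose $z_1,z_2\in Z$ with $\omega(z_1)=1$ and $\omega(z_2)=-2$, and put $Z':=Z\setminus\{z_1,z_2\}$.

The function equal to $2$ at $z_1$, to $1$ at $z_2$ and to $0$ on $Z'$ is orthogonal to $\omega$. So it is the restriction to $Z$ of an element of $\mathcal W$. Adding a large multiple of $\mathbf 1[b_1\notin b_2]+\mathbf 1[b_2\not\subset b_3]$ gives a nonnegative $F\in\mathcal W$ with the same values on $Z$.

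Define

$$D_0:=\delta_{z_1}-3\delta_{z_2}+12|Z|\sum_{z\in Z'}\delta_z.$$

Then $D_0(F)=-1$ and $D_0(1)>0$.

For $u\in\mathcal W$, we have $2u(z_2)=u(z_1)+\varepsilon$, where $\varepsilon:=\sum_{z\in Z'}\omega(z)u(z)$. By Cauchy–Schwarz, $\varepsilon^2\le4|Z|\sum_{z\in Z'}u(z)^2$. Hence

$$3u(z_2)^2=\tfrac34\big(u(z_1)+\varepsilon\big)^2\le u(z_1)^2+3\varepsilon^2\le u(z_1)^2+12|Z|\sum_{z\in Z'}u(z)^2,$$

which says that $D_0(u^2)\ge0$. Take $D_\triangle:=D_0/D_0(1)$. $\square$
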